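\documentclass[final,leqno]{siamltex}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}_{3}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\jy}{\langle y\rangle}

\title{Finite-time stress singularities in forced magma/mantle dynamics
  with porosity-weakening viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This article concerns the regularity of solutions of the McKenzie
  equations for partially molten rock when the shear viscosity
  decreases with porosity. We prove that on a periodic domain, in two
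  or three dimensions, the stress in the matrix can become infinite in
  finite time while the porosity stays arbitrarily close to a constant.
  The flow is driven by gravity and by a body force that is smooth in
  space, continuous in time up to the blow-up time, and zero near the
  singularity. The result requires sufficiently strong weakening and an
  explicit non-degeneracy condition on the viscosity laws. The initial
  porosity has a finite regularity that increases with the strength of
  the weakening. For the exponential law with the parameter values
  commonly used to model laboratory experiments, both conditions hold
  and the initial porosity can be taken of class $C^{7}$. No
  singularity of this kind exists if the shear viscosity is constant.
\end{abstract}

\begin{keywords}
  Magma dynamics, mantle dynamics, melt-band instability, finite-time
  blow-up.
\end{keywords}

\begin{AMS}
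  35B44, 35Q86, 76S05, 76D07.
\end{AMS}

\section{Introduction}

Below mid-ocean ridges and volcanic arcs, mantle rock contains a small
fraction of melt. The standard description of this mixture is due to
McKenzie~\cite{McKenzie}. The solid grains form a viscous matrix that
can shear and compact, the melt moves through the matrix according to
Darcy's law, and the melt fraction, or porosity, evolves with the flow.

Simulations typically alternate between an update of the porosity and
the solution of a Stokes-like problem for velocity and pressure. The
second step has been studied closely. Rhebergen, Wells, Katz and
Wathen~\cite{RWKW} proved optimality of a block preconditioner for
constant viscosities, and later work addressed porosity-dependent
viscosities~\cite{RWWK} and vanishing
porosity~\cite{Arbogast,Dannberg}. These results concern a given
porosity field. They leave open whether the evolution problem has a
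regular solution for a simulation to approximate.

The question is most pressing for the rheology observed in the
laboratory, where the shear viscosity falls exponentially with
porosity~\cite{Kelemen}. Such a material is unstable under
deformation, and melt collects in
bands~\cite{Stevenson,Holtzman,Spiegelman}. The linear growth rate
reaches a plateau at short wavelengths, so no band width is selected,
and several regularisations have been proposed for this
reason~\cite{BercoviciRudge,KRH}. Because the growth rate is bounded,
however, linear theory does not say whether the unregularised equations
break down. The existence results known to us~\cite{SSW,ASWY,BBK} treat
reduced models from which shear flow has been removed, and they do not
see this instability.

We prove that the equations do break down. Suppose that, at some
porosity $\phi_{*}$, the dimensionless growth rate $c$ of the band
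instability exceeds $2$ and the viscosity laws satisfy a non-degeneracy
condition, which is automatic for an exponential shear viscosity and a
non-increasing bulk viscosity. For every $0<s<c/2-1$ we construct a
periodic solution, with porosity of class $C^{s}$ and uniformly close
to $\phi_{*}$, whose strain rate becomes infinite in finite time
(Theorem~\ref{thm:main}). Standard parameter values give $c \approx
17$, and hence classical solutions with $C^{7}$ data. The flow is
driven by a body force that vanishes near the singularity, is smooth in
space, and is continuous and almost constant in time. We do not obtain
$C^{\infty}$ data, and we do not remove the force or its dependence on
time. To our knowledge this is the first singularity for the McKenzie
equations in which the porosity stays away from $0$ and~$1$.

The mechanism is as follows. A steady train of weak melt bands passing
a stagnation point changes the porosity, the vorticity and the strain
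rate at that point. Two of these changes can be chosen freely, and they
determine the third through a differential form that is not closed. We
nest band patterns at smaller and smaller scales so that the porosity
and the ratio of vorticity to strain rate travel around a small loop.
Each circuit multiplies the strain rate by a factor larger than one.
This gives a steady singular flow, and the blow-up solution is a version
of it with a regular core that closes in finite time.

The plane waves that we use are those of Stevenson~\cite{Stevenson} and
Spiegelman~\cite{Spiegelman}. Building a singularity from nested layers,
each grown by an instability of the larger ones, is an idea of
C\'ordoba and Mart\'inez-Zoroa~\cite{CMZ}, who treated the incompressible
porous media equation with a source that is smooth in space and bounded
in time; see~\cite{ABC,Dai,Zheng} for smooth or absent sources. The use
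of a small singular exponent as a perturbation parameter follows
Elgindi~\cite{Elgindi}, and our linear theory is of Lyapunov--Perron
type. Unbounded gradients for elliptic equations with bounded
coefficients go back to Meyers~\cite{Meyers}; here the coefficient must
be produced by the flow. The singularity differs from the implosions of
compressible fluids with density-dependent viscosity~\cite{CLZ}, since
there is no inertia and the density is almost constant.

Section~\ref{s:model} states the equations and the assumptions, and
Section~\ref{s:reduced} gives the form that they take at small scales.
The linearised problem is analysed in Section~\ref{s:linear}. We
construct the steady singular flow in Section~\ref{s:steady}, prove the
main theorem in Section~\ref{s:blowup}, and conclude in
Section~\ref{s:conclusions}.

\section{Magma dynamics with porosity-weakening viscosity}
\label{s:model}

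Let $\Omega = (\mathbb{R}/L\mathbb{Z})^{d}$ with $d = 2$ or $3$. In
non-dimensional form (compare~\cite{RWKW,RWWK}), the porosity $\phi$,
matrix velocity $\bu$ and melt pressure $p$ satisfy
\begin{subequations}
  \label{eq:magma}
  \begin{align}
    \partial_{t}\phi - \nabla\cdot((1-\phi)\bu) &= 0,
    \label{eq:magma_a}\\
    -\nabla\cdot(\bbC\nabla\bu) + \nabla p &= (\phi-\bar\phi)\be + \bff,
    \label{eq:magma_b}\\
    \nabla\cdot\bu &= \nabla\cdot\big(k(\nabla p-(1-\bar\phi)\be)\big),
    \label{eq:magma_c}
  \end{align}
\end{subequations}
where the viscous stress is
\[
  \bbC\nabla\bu = 2\eta\beps(\bu)
  + (\zeta-\tfrac{2}{3}\eta)(\nabla\cdot\bu)\bI,
  \qquad \beps(\bu) = \tfrac12(\nabla\bu+(\nabla\bu)^{T}).
\]
Here $(\nabla\bu)_{ij} = \partial_{j}u_{i}$, $\be$ is the vertical unit
vector, and $\bff$ is a body force of zero mean. The mean porosity
$\bar\phi$ appears because the mean hydrostatic gradient has been
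removed from the pressure. The shear viscosity $\eta$, bulk viscosity
$\zeta$ and permeability $k$ are smooth, positive functions of
$\phi\in(0,1)$. We fix the frame and the pressure by $\bu(0,t) = 0$ and
$p(0,t) = 0$.

A \emph{$C^{s}$ solution} is a distributional solution with $0<\phi<1$
for which $(\phi,\bu,p)$ is continuous in time with values in the
H\"older space $C^{s}\times C^{s+1}\times C^{s+1}$. For $s>1$ it
satisfies \eqref{eq:magma} pointwise.

In terms of $\ell = -\log(1-\phi)$, equation \eqref{eq:magma_a} reads
\begin{equation}
  \label{eq:ell}
  \partial_{t}\ell + \bu\cdot\nabla\ell = \nabla\cdot\bu .
\end{equation}
A prime on a material coefficient denotes $\mathrm{d}/\mathrm{d}\ell =
(1-\phi)\,\mathrm{d}/\mathrm{d}\phi$. We set
\begin{equation}
  \label{eq:params}
  \nu = \zeta+\tfrac43\eta, \quad
  \kappa = 1-\frac{\eta}{\nu}, \quad
  \beta = -\frac{2\eta'}{\eta}, \quad
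  c = -\frac{2\eta'}{\nu}, \quad
  \theta = \frac{2\kappa}{c+2}.
\end{equation}
Our assumption is that, at some $\phi_{*}\in(0,1)$,
\begin{equation}
  \label{eq:hyp}
  c > 2
  \qquad\text{and}\qquad
  \frac{\mathrm{d}}{\mathrm{d}\phi}
  \left(\frac{\eta^{2}(\zeta+\eta/3)}{\eta-\eta'}\right) \ne 0 .
\end{equation}
The bracket equals $\eta^{2}\theta/(1-\theta)$, so the second condition
is equivalent to $\theta'\ne\beta\theta(1-\theta)$. If $\eta$ is
proportional to $\exp(-\lambda\phi)$ with $\lambda>0$, the bracket is
$\eta(\zeta+\eta/3)/(1+\lambda(1-\phi))$. For any non-increasing
$\zeta$ its logarithmic derivative is at most
$-\lambda+\lambda/(1+\lambda(1-\phi))<0$, and the second condition
holds.

Two elementary results place the main theorem in context. They use the
standard De Giorgi and Schauder estimates~\cite{GM,GT}.

\begin{proposition}
  \label{prop:unique}
  For $s>1$, a $C^{s}$ solution is determined by $\bff$ and the initial
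  porosity.
\end{proposition}
\begin{proof}
  Take two solutions and $0<\sigma<\min(1,s-1)$. When
  \eqref{eq:magma_b} is tested with the velocity and \eqref{eq:magma_c}
  with the pressure, the coupling terms cancel. The resulting energy
  estimate for the difference, followed by Schauder estimates, gives
  $\|\bu-\tilde\bu\|_{C^{\sigma+1}}\le C\|\ell-\tilde\ell\|_{C^{\sigma}}$
  on compact time intervals. By \eqref{eq:ell},
  \[
    (\partial_{t}+\bu\cdot\nabla)(\ell-\tilde\ell)
    = \nabla\cdot(\bu-\tilde\bu)-(\bu-\tilde\bu)\cdot\nabla\tilde\ell,
  \]
  and Gronwall's inequality in $C^{\sigma}$ gives $\ell = \tilde\ell$.
\end{proof}

\begin{proposition}
  \label{prop:constant}
  Let $\eta$ be constant, $T<\infty$ and $\bff$ bounded. If a $C^{s}$
  solution on $[0,T)$, with $s>0$, has porosity in a compact subset of
  $(0,1)$, then $\nabla\bu$ is bounded on $\Omega\times[0,T)$.
\end{proposition}
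\begin{proof}
  All bounds below are uniform in time. The energy estimate bounds
  $\nabla\bu$ and $\nabla p$ in $L^{2}$, so $\bu$ minus its mean is
  bounded in $L^{6}$. De Giorgi's estimate for \eqref{eq:magma_c} then
  gives a H\"older bound for $p$. We now use the effective viscous flux,
  as in~\cite{Lions}. With $\mathcal{P} = \nu\nabla\cdot\bu$ and
  $\mathbf{b}$ the right-hand side of \eqref{eq:magma_b},
  \[
    \Delta(p-\mathcal{P}) = \nabla\cdot\mathbf{b}, \qquad
    -\eta\Delta(\nabla\times\bu) = \nabla\times\mathbf{b}.
  \]
  Hence $\mathcal{P}$ and $\nabla\times\bu$ satisfy H\"older bounds. In
  particular $\bu$ is log-Lipschitz, and its flow between any two times
  in $[0,T)$ is uniformly H\"older continuous. Along a trajectory,
  $\int^{\ell}\nu$ has time derivative $\mathcal{P}$. It follows that
  $\ell$, and therefore $\nabla\cdot\bu = \mathcal{P}/\nu$, satisfies a
  H\"older bound. H\"older bounds on the divergence and curl control
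  $\nabla\bu$.
\end{proof}

\section{Formulation at small scales}
\label{s:reduced}

Until the last step of the proof we work in two dimensions. Let
\[
  E = \begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
  F = \begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
  J = \begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
Far below the compaction length, melt pressure and buoyancy are of lower
order. The viscous stress is then divergence free, and can be written as
$\nabla\Phi\,J$ for a vector potential $\Phi$. For a triple $X =
(\ell,\bu,\Phi)$ we therefore define
\begin{equation}
  \label{eq:N}
  \cN(X) = \big(\partial_{t}\ell+\bu\cdot\nabla\ell-\nabla\cdot\bu,\ \
  \bbC(\ell)\nabla\bu-\nabla\Phi\,J\big).
\end{equation}
The neglected terms are restored in Section~\ref{s:blowup}. A pair $h =
(g,G)$ consisting of a scalar field and a matrix field will be called a
source. Transport derivatives are understood along trajectories.

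The \emph{linear flow} with parameters $(\ell,b,e,Q)$, where $|b|<1$,
$e>0$ and $Q$ is a rotation, is the triple with constant $\ell$,
velocity
\[
  \bu = Ax, \qquad A = eQ(E+bJ)Q^{T},
\]
and linear $\Phi$ determined by $\nabla\Phi\,J = \bbC(\ell)A$. It
solves $\cN(X) = 0$. The number $e$ is its strain rate, and $b$ measures
its vorticity relative to the strain rate. The \emph{frame} of this flow
at scale $r$ and time $t_{0}$ is the change of variables
\begin{equation}
  \label{eq:frame}
  \begin{gathered}
  x = rQy,\qquad t = t_{0}+\tau/e,\\
  (\bu,\Phi) = er(Q\tilde\bu,Q\tilde\Phi),\qquad
  (g,G) = e(\tilde g,Q\tilde GQ^{T}).
  \end{gathered}
\end{equation}
It preserves the equation $\cN(X) = h$ and reduces $A$ to $E+bJ$. A
field defined in a frame is converted by \eqref{eq:frame} before it is
added to other fields. In the frame, the linearisation of $\cN$ acts on
$Z = (\Psi,\bV,\Upsilon)$ by
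\begin{equation}
  \label{eq:L}
  \cL Z = \big(D\Psi-\nabla\cdot\bV,\ \
  \bbC\nabla\bV+2\eta'\Psi E-\nabla\Upsilon\,J\big),
  \qquad D = \partial_{\tau}+Ay\cdot\nabla .
\end{equation}

We use the scaled H\"older norms
\[
  |f|_{\sigma;x,r} = \|f(x+r\,\cdot)\|_{C^{\sigma}(B_{1/2})},\qquad
  |X|_{\sigma;x,r,e} = |\ell|_{\sigma;x,r}
  +\frac{|(\bu,\Phi)|_{\sigma+1;x,r}}{er},
\]
and omit $e$ when $e = 1$. We write $\jy = (1+|y|^{2})^{1/2}$. A
sequence that is bounded in $C^{\sigma}$ and converges locally uniformly
also converges locally in every lower H\"older norm. In the applications
of the Schauder--Tychonoff theorem below, continuity refers to this kind
of convergence.

Finally we fix three smooth cut-off functions. The function $\chi(x) =
\chi(|x|)$ is non-increasing in $|x|$, equals $1$ for $|x|\le1$ and
vanishes for $|x|\ge2$. We set $\varphi(r) = \chi(r)-\chi(2r)$. The
function $\vartheta\ge0$ is supported in $(-1,1)$ and its integer
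translates sum to one, so that $\int\vartheta = 1$.

\section{Analysis of the linearised problem}
\label{s:linear}

In this section $\sigma>0$ is not an integer, and $(\ell,b)$ ranges over
a compact set $\mathcal{K}$ on which $|b|<1$ and $c>2\sigma$. Constants
are uniform on $\mathcal{K}$.

The first result shows that, although $\cL$ is unstable, every localised
source has a response that decays in both directions of time.

\begin{lemma}
  \label{lem:solve}
  There are $a\in(0,\min(\sigma,1))$ and a linear operator $\mathcal{S}$
  with the following property. Let $h$ be supported in
  $\{|y|\le4,\ |\tau|\le2\}$ and piecewise continuous in $\tau$, with
  $\|h(\tau)\|_{C^{\sigma}}\le H$. Then $Z = \mathcal{S}h$ solves $\cL Z
  = h$ on $\mathbb{R}^{2}\times\mathbb{R}$, satisfies $\bV = \Upsilon = 0$
  at $y = 0$, and
  \begin{equation}
    \label{eq:decay}
    |Z(\tau)|_{\sigma;y,\jy}\le CH\exp(-a|\tau|)\jy^{-a}.
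  \end{equation}
  It is continuous on any time interval on which $h$ is continuous. The
  operator $\mathcal{S}$ does not depend on $\sigma$.
\end{lemma}
\begin{proof}
  For $0<a<1$ let $\|f\|_{*} = \sup_{y}\jy^{a}|f|_{\sigma;y,\jy}$. We
  need two properties of this norm.

  First, a Fourier multiplier that is homogeneous of degree zero and
  smooth away from the origin is bounded for $\|\cdot\|_{*}$, with a
  bound that depends on finitely many derivatives of the symbol on the
  unit circle. Indeed, it is a multiple of the identity plus a
  Calder\'on--Zygmund operator. Split $f$ smoothly into a part supported
  in $B(y,\frac34\jy)$ and a part that vanishes on $B(y,\frac58\jy)$. The
  classical H\"older estimate, rescaled, handles the first part. On
  $B(y,\frac12\jy)$, the derivatives of order $i$ of the image of the
  second part are bounded by
  \[
    C\|f\|_{*}\int_{|z-y|\ge\frac58\jy}|z-y|^{-2-i}\langle z\rangle^{-a}\dd z
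    \le C\|f\|_{*}\jy^{-a-i}.
  \]

  Second, if $B$ is a matrix with $|B|,|B^{-1}|\ge1$, then
  \begin{equation}
    \label{eq:compose}
    \|f\circ B\|_{*}\le C|B|^{\sigma}|B^{-1}|^{\sigma+a}\|f\|_{*}.
  \end{equation}
  This follows from the chain rule and $\langle By\rangle\ge\jy/|B^{-1}|$.
  For the H\"older quotient at $y$ and $z$ one uses the H\"older bound on
  $f$ if $|B(y-z)|\le\langle By\rangle/2$, and the pointwise bounds at
  $By$ and $Bz$ otherwise.

  Let $P = \xi\xi^{T}/|\xi|^{2}$ and $m(\xi) = E:P$. The divergence of
  the second equation in $\cL Z = h$ is a Lam\'e system, which is solved by
  \begin{equation}
    \label{eq:symbol}
    \widehat{\nabla\bV}
    = \eta^{-1}(\bI-\kappa P)\hat GP+\beta\hat\Psi(\bI-\kappa P)EP .
  \end{equation}
  The second equation then defines $\nabla\Upsilon$. Since
  $\beta(1-\kappa) = c$, the first equation becomes
  \begin{equation}
    \label{eq:scalar}
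    D\Psi-c\,m(-\mathrm{i}\nabla)\Psi = g_{1},
  \end{equation}
  where $\|g_{1}(\tau)\|_{*}\le CH$ and $g_{1} = 0$ for $|\tau|>2$.

  Put $\xi_{\tau} = \exp(-\tau A^{T})\xi$. Then
  $\partial_{\tau}\log|\xi_{\tau}| = -m(\xi_{\tau})$, so the plane wave
  $|\xi_{\tau}|^{-c}\exp(\mathrm{i}\xi_{\tau}\cdot y)$ solves the
  homogeneous form of \eqref{eq:scalar}. The propagator is therefore
  \[
    U(\tau)f = \big(w_{\tau}(-\mathrm{i}\nabla)f\big)\circ\exp(-\tau A),
    \qquad w_{\tau}(\xi) = (|\xi|/|\xi_{\tau}|)^{c}.
  \]
  The eigenvalues of $A^{T}$ are $\pm\mu$, with $\mu = (1-b^{2})^{1/2}$.
  Choose smooth, even symbols $\varpi_{\pm}$ of degree zero such that
  $\varpi_{+}+\varpi_{-} = 1$ and $\varpi_{\pm}$ vanishes near the
  eigenline of $\pm\mu$. For $\pm\tau\ge0$ the matrices
  $\exp(-\mu|\tau|)\exp(-\tau A^{T})$ are bounded, and they are bounded
  below on the support of $\varpi_{\pm}$. Hence
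  $\exp(c\mu|\tau|)w_{\tau}\varpi_{\pm}$ is bounded, with all its
  derivatives, on the unit circle. Writing $\varpi_{\pm}$ also for the
  operators and using \eqref{eq:compose},
  \begin{equation}
    \label{eq:dichotomy}
    \|U(\tau)\varpi_{\pm}f\|_{*}
    \le C\exp(-(c-2\sigma-a)\mu|\tau|)\|f\|_{*},\qquad \pm\tau\ge0 .
  \end{equation}
  Take $a<\min(\sigma,1)$ so small that $(c-2\sigma-a)\mu\ge a$, and set
  \[
    \Psi(\tau) = \int_{-\infty}^{\tau}U(\tau-t)\varpi_{+}g_{1}(t)\dd t
    -\int_{\tau}^{\infty}U(\tau-t)\varpi_{-}g_{1}(t)\dd t .
  \]
  This solves \eqref{eq:scalar}, and $\|\Psi(\tau)\|_{*}\le
  CH\exp(-a|\tau|)$. By \eqref{eq:symbol} the same bound holds for
  $\nabla\bV$ and $\nabla\Upsilon$, and integration from the origin gives
  \eqref{eq:decay}. The last two assertions follow from the formulas.
\end{proof}

The \emph{Taylor part} of $Z$ is $Z^{0} =
(\Psi(0,\tau),\nabla\bV(0,\tau)y,\nabla\Upsilon(0,\tau)y)$. If $\cL Z =
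h$ and \eqref{eq:decay} holds, then
\begin{equation}
  \label{eq:taylor}
  \cL Z^{0} = h(0,\tau),\qquad
  |Z-Z^{0}|_{\sigma;y,|y|}\le CH\exp(-a|\tau|)|y|^{a}
  \quad (0<|y|\le1).
\end{equation}
Suppose that $h(0,\tau) = 0$ and let $Z^{\rm int} = \int Z^{0}\dd\tau$.
Since $\nabla\cdot\bV = \partial_{\tau}\Psi$ at the origin, the velocity
gradient of $Z^{\rm int}$ is trace free. We may therefore define the
\emph{output} $\mathcal{O}(Z) = (\dot\ell,\dot b,\dot e,\dot\alpha)$ by
\begin{equation}
  \label{eq:output}
  \int\Psi(0,\tau)\dd\tau = \dot\ell,\qquad
  \int\nabla\bV(0,\tau)\dd\tau = \dot e(E+bJ)+\dot bJ+2\dot\alpha F .
\end{equation}
Because $JE-EJ = 2F$ and $\cL Z^{\rm int} = 0$, the triple $Z^{\rm int}$
is the derivative, in the direction $\mathcal{O}(Z)$, of the linear flow
with parameters $(\ell,b,e,\exp(\alpha J))$ at $e = 1$, $\alpha = 0$.

The next lemma identifies the outputs that freely evolving melt bands can
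produce. It involves the differential form
\begin{equation}
  \label{eq:form}
  \Theta = \frac{\tfrac12\beta(1-\theta)\dd\ell+\theta b\dd b}
  {1-\theta b^{2}},\qquad
  \mathrm{d}\Theta
  = \frac{b\,\big(\theta'-\beta\theta(1-\theta)\big)}{(1-\theta b^{2})^{2}}
  \dd\ell\wedge\mathrm{d}b .
\end{equation}

\begin{lemma}
  \label{lem:control}
  For each $v\in\mathbb{R}^{2}$ there is a solution $Z_{v}$ of $\cL Z =
  0$, linear in $v$, that satisfies $\bV = \Upsilon = 0$ at $y = 0$, the
  bound \eqref{eq:decay} with $H = |v|$, and
  \[
    \mathcal{O}(Z_{v}) = (v,\Theta(v),0).
  \]
\end{lemma}
\begin{proof}
  The quadratic form $q(\xi) = 2\xi_{1}\xi_{2}+b|\xi|^{2}$ is constant
  along $\xi_{\tau}$, and its zero set consists of the two eigenlines of
  $A^{T}$. Let $f(y) = \int\hat f(\xi)\exp(\mathrm{i}\xi\cdot y)\dd\xi$,
  where $\hat f\ge0$ is smooth, even and non-zero. We take $\hat f$ to be
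  supported either near $\pm(1,1)$, where $q>0$, or near $\pm(1,-1)$,
  where $q<0$. Set $\Psi = U(\tau)f$, and define $\bV$ and $\Upsilon$ as
  before. As $\hat f$ vanishes near both eigenlines, the argument for
  \eqref{eq:dichotomy} applies for both signs of $\tau$, and
  \eqref{eq:decay} holds.

  The matrix $N = |\xi_{\tau}|^{-c-2}\xi_{\tau}\xi_{\tau}^{T}$ tends to
  zero as $\tau\to\pm\infty$, and
  \[
    \partial_{\tau}N = (c+2)m(\xi_{\tau})N-A^{T}N-NA .
  \]
  Let $n$ and $\tilde n$ be the integrals of $N$ and $m(\xi_{\tau})N$
  against $\hat f(\xi)|\xi|^{c}\dd\xi\dd\tau$. Then
  $(c+2)\tilde n = A^{T}n+nA$. Since $\tr\tilde n = E:n$, the trace of
  this identity gives $E:n = 0$, that is, $n = \frac12(\tr n)\bI+n_{12}F$.
  By \eqref{eq:symbol}, and the relations $EF = -J$ and $FJ-JF = 2E$,
  \begin{align*}
    \int\Psi(0,\tau)\dd\tau &= \tr n,\\
    \int\nabla\bV(0,\tau)\dd\tau &= \beta(En-\kappa\tilde n)
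    = \beta\big(\tfrac12(1-\theta)\tr n-\theta bn_{12}\big)E
    -\beta n_{12}J .
  \end{align*}
  Comparison with \eqref{eq:output} gives $\dot\alpha = 0$,
  $\dot b+b\dot e = -\beta n_{12}$ and
  \[
    \dot e = \tfrac12\beta(1-\theta)\dot\ell+\theta b(\dot b+b\dot e),
  \]
  which is the relation $\dot e = \Theta(\dot\ell,\dot b)$.

  These formulas also show that the map $(\tr n,n_{12})\mapsto
  (\dot\ell,\dot b)$ is injective. For both choices of $f$ we have $\tr
  n>0$, whereas $2n_{12}+b\tr n$ has the sign of $q$. The two choices
  therefore give linearly independent vectors $(\dot\ell,\dot b)$, which
  depend continuously on $(\ell,b)$. We take $Z_{v}$ to be the
  appropriate linear combination of the two solutions.
\end{proof}

The solutions above must be localised and then carried by the true flow,
since a change in the transport velocity is not a small perturbation in
$C^{\sigma}$. For $M\ge32$ let $T_{M} = (2/a)\log M$, and define the
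\emph{solid} and \emph{annular} cut-offs
\[
  \Xi = \chi(\tau/T_{M})\chi(y/M)
  \qquad\text{and}\qquad
  \Xi = \chi(\tau/T_{M})\chi(y/M)(1-\chi(My)).
\]
The error caused by a cut-off is
\begin{equation}
  \label{eq:comm}
  [\cL,\Xi]Z = \big(\Psi D\Xi-\bV\cdot\nabla\Xi,\ \
  \bbC(\bV\otimes\nabla\Xi)-(\Upsilon\otimes\nabla\Xi)J\big).
\end{equation}
It is supported where $|y|\sim M$, $|y|\sim1/M$ or $|\tau|\ge T_{M}$. Its
local norm there is at most $C$ times that of $Z$, with $C$ independent
of $M$. Note that $\exp(-aT_{M}) = M^{-2}$.

Let $\gamma>0$ be small, and fix a closed interval of times
$|\tau|\le2T_{M}$ that contains $0$. We denote by $\mathcal{Y}$ the set
of maps $Y(\cdot,\tau):\mathbb{R}^{2}\to\mathbb{R}^{2}$ with
\begin{equation}
  \label{eq:Y}
  Y(0,\tau) = 0,\qquad
  \|Y(\cdot,\tau)-\mathrm{id}\|_{C^{\sigma+1}}\le\gamma^{1/2},\qquad
  |\partial_{\tau}Y|\le\gamma^{-1}.
\end{equation}
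This set consists of diffeomorphisms, is convex, and is compact for
locally uniform convergence. If $\gamma$ is small in terms of $M$,
composition with $Y^{\pm1}$ changes the local bounds at scales between
$1/(CM)$ and $CM$ only by a factor independent of~$M$.

For $Z$ supported in the support of $\Xi$, the \emph{transplant} of $Z$
is $Z\circ Y^{-1}$. We write $\cL^{Y}Z$ for the expression $\cL(Z\circ
Y^{-1})$ with its transport term replaced by $(D\Psi)\circ Y^{-1}$. The
remaining terms are linear in $\Psi$, $\nabla\bV$ and $\nabla\Upsilon$, so
the chain rule gives
\begin{equation}
  \label{eq:transplant}
  \|\cL^{Y}Z-(\cL Z)\circ Y^{-1}\|_{C^{\sigma}}
  \le C\gamma^{1/2}\|(\bV,\Upsilon)\|_{C^{\sigma+1}} .
\end{equation}

\begin{lemma}
  \label{lem:flow}
  Let $\bu$ be a continuous velocity field with
  $\|\bu(\tau)-Ay\|_{C^{\sigma+1}}\le K\gamma$ on the set
  $\{1/(4M)\le|y|\le8M\}$ in the annular case. In the solid case assume
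  this on $\{|y|\le8M\}$, together with $\bu(0,\tau) = 0$. If $\gamma$ is
  small in terms of $K$ and $M$, there is a map $Y = Y[\bu]\in\mathcal{Y}$,
  depending continuously on $\bu$, such that
  \[
    (\partial_{\tau}+\bu\cdot\nabla)(\Psi\circ Y^{-1}) = (D\Psi)\circ Y^{-1}
  \]
  whenever $\Psi$ is supported in the support of $\Xi$.
\end{lemma}
\begin{proof}
  Let $\mathbf{w} = \chi(y/4M)(1-\chi(4My))(\bu-Ay)$, omitting the
  second factor in the solid case. Let $\mathcal{F}_{\tau}$ be the flow of
  $Ay+\mathbf{w}$ from time $0$, and set $Y(\cdot,\tau) =
  \mathcal{F}_{\tau}\circ\exp(-\tau A)$. Then $Y$ is the identity outside
  a ball whose radius depends only on $M$. Gronwall's inequality gives
  $\|Y-\mathrm{id}\|_{C^{\sigma+1}}+|\partial_{\tau}Y|\le C_{M}K\gamma$,
  as well as the continuous dependence. By construction $DY =
  AY+\mathbf{w}(Y)$, and this equals $\bu(Y)$ on the support of $\Xi$.
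\end{proof}

We shall consider triples $X = \bar X+\sum_{i}W_{i}$, where each $W_{i} =
(\psi_{i},\bv_{i},\Phi_{i})$ is a transplant $Z_{i}\circ Y_{i}^{-1}$ in
the frame of a linear flow with data $\ell_{i}$ and $A_{i}$. Let
$\cN^{Y}(X)$ denote $\cN(X)$ with each term
$(\partial_{t}+\bu\cdot\nabla)\psi_{i}$ replaced by $(D\Psi_{i})\circ
Y_{i}^{-1}$. By Lemma~\ref{lem:flow}, $\cN^{Y}(X) = \cN(X)$ if $Y_{i} =
Y[\bu]$ in every frame. For arbitrary $Y_{i}$ we have the identity
\begin{equation}
  \label{eq:expand}
  \cN^{Y}(X) = \cN(\bar X)+\sum_{i}\cL^{Y_{i}}Z_{i}
  +\big((\bu-\bar\bu)\cdot\nabla\bar\ell,\ \mathcal{Q}\big),
\end{equation}
where
\[
  \mathcal{Q} = \bbC(\ell)\nabla\bu-\bbC(\bar\ell)\nabla\bar\bu
  -\sum_{i}\big(\bbC(\ell_{i})\nabla\bv_{i}
  +\psi_{i}\bbC'(\ell_{i})A_{i}\big).
\]
The last bracket in \eqref{eq:expand} contains no derivative of any
$\psi_{i}$.

\section{Construction of a steady singular flow}
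\label{s:steady}

Assume \eqref{eq:hyp}, and fix $\varepsilon>0$ and a non-integer $s$ with
$0<s<c(\phi_{*})/2-1$. Let $\mathcal{K}$ be a small closed disc centred
at $(\ell(\phi_{*}),1/2)$ on which $|b|<1$, $c>2(s+1)$,
$|\phi-\phi_{*}|\le\varepsilon/2$ and $\mathrm{d}\Theta\ne0$. By
\eqref{eq:form} and Stokes' theorem, the integral of $\Theta$ around the
boundary of $\mathcal{K}$ is not zero. We can therefore give the boundary
a smooth periodic parametrisation $\Gamma$ for which $\Theta(\dot\Gamma)$
has mean value $2$.

\begin{proposition}
  \label{prop:steady}
  There are constants $C$ and $j_{1}\ge2$ such that the following holds
  for all small $\gamma>0$. There are linear flows $X_{j}$,
  $j\in\mathbb{Z}$, with parameters $(\ell_{j},b_{j},e_{j},Q_{j})$ and
  $(\ell_{j},b_{j})\in\mathcal{K}$, and a time-independent triple $X^{*}$
  on $\mathbb{R}^{2}\setminus\{0\}$, such that:
  \begin{enumerate}
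  \item[(a)] the parameters equal $(\Gamma(0),1,\bI)$ for $j\le j_{1}$,
    and $X^{*} = X_{0}$ for $|x|\ge1/2$;
  \item[(b)] $\ell_{j}$, $b_{j}$, $\log e_{j}$ and $Q_{j}$ change by at
    most $C\gamma$ when $j$ increases by one, and
    $|X^{*}-X_{j}|_{s+1;x,|x|,e_{j}}\le C\gamma$ for
    $2^{-j}\le|x|\le2^{1-j}$;
  \item[(c)] $e_{j}\ge C^{-1}2^{\gamma j}$;
  \item[(d)] $\cN(X^{*}) = 0$ for $0<|x|<2^{-j_{1}}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  We use Section~\ref{s:linear} with $\sigma = s+1$. We choose a small
  $\varepsilon_{1}$, then a large $M$, then $j_{1}$ with
  $2^{-j_{1}}\le1/(8M)$, and finally $\gamma$. Within this proof, a
  constant that depends on $M$ carries a subscript. For $j\ge j_{1}$ set
  $(\ell_{j},b_{j}) = \Gamma(\gamma(j-j_{1}))$.

  The unknown is a sequence $(h_{j},Y_{j})_{j\ge j_{1}}$. Here
  $Y_{j}\in\mathcal{Y}$ is defined for $|\tau|\le2T_{M}$, and $h_{j}$ is a
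  time-independent source supported in $\{1/2\le|y|\le2\}$ with
  $\|h_{j}\|_{C^{\sigma}}\le\varepsilon_{1}\gamma$. These sequences form a
  compact convex set in the product topology.

  \emph{The linear flows.} With the operators taken at
  $(\ell_{j},b_{j})$, let
  \[
    Z_{j} = \mathcal{S}\big(\vartheta(\tau)\,h_{j}\circ Y_{j}\big)+Z_{v}.
  \]
  By Lemma~\ref{lem:control}, there is a unique $v$ for which the output
  $(\dot\ell,\dot b,\dot e,\dot\alpha)$ of $Z_{j}$ has $(\dot\ell,\dot b)
  = (\ell_{j+1}-\ell_{j},b_{j+1}-b_{j})$. Then $Z_{j}$ satisfies
  \eqref{eq:decay} with $H = C\gamma$, and $\dot e =
  \Theta(\dot\ell,\dot b)+O(\varepsilon_{1}\gamma)$. Define $e_{j+1} =
  e_{j}\exp(\dot e)$ and $Q_{j+1} = Q_{j}\exp(\dot\alpha J)$. Summing over
  $j$,
  \[
    \log e_{j} = \int_{0}^{\gamma(j-j_{1})}\Theta(\dot\Gamma)
    +O\big((\varepsilon_{1}+\gamma)\gamma(j-j_{1})\big)
    \ge\gamma(j-j_{1})-C,
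  \]
  provided that $\varepsilon_{1}$ and $\gamma$ are small. This fixes
  $\varepsilon_{1}$ and gives (c).

  \emph{The triple.} By frame $j$ we mean the frame of $X_{j}$ at scale
  $2^{-j}$. Set
  \[
    \bar X = X_{j_{1}}+\sum_{j\ge j_{1}}\chi(2^{j}x)(X_{j+1}-X_{j}),
    \qquad X = \bar X+\sum_{j\ge j_{1}}W_{j},
  \]
  where, in frame $j$ and with the annular cut-off,
  \[
    W_{j} = \int(\Xi\tilde Z_{j})\circ Y_{j}^{-1}\dd\tau,
    \qquad \tilde Z_{j} = Z_{j}-\chi(y)Z_{j}^{0}.
  \]
  At most $C\log M$ of the $W_{j}$ are non-zero on any ball $B(x,|x|/2)$.
  Hence $X$ has the properties (a) and (b), with a constant $C_{M}$.

  We define $\cN^{Y}(X)$ by replacing $\bu\cdot\nabla\psi_{j}$ with the
  integral over $\tau$ of the transport term of
  $\cL^{Y_{j}}(\Xi\tilde Z_{j})$. Then \eqref{eq:expand} holds with the
  terms $\int\cL^{Y_{j}}(\Xi\tilde Z_{j})\dd\tau$ in the sum. Since $\bu$
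  is steady and $\Xi$ has compact support in time, it remains true that
  $\cN^{Y}(X) = \cN(X)$ when $Y_{j} = Y[\bu]$ for all $j$.

  \emph{The residual.} We estimate in frame $j$, in the norms
  $|\cdot|_{\sigma;y,|y|}$. By \eqref{eq:decay} and \eqref{eq:taylor}, the
  norm of $\tilde Z_{j}$ is at most
  $C\gamma\exp(-a|\tau|)\min(|y|,|y|^{-1})^{a}$, so that of
  $[\cL,\Xi]\tilde Z_{j}$ is at most $C\gamma M^{-a}$. Moreover $\cL
  Z_{j}^{0} = 0$, and therefore
  \[
    \cL\tilde Z_{j} = \vartheta\,h_{j}\circ Y_{j}-[\cL,\chi]Z_{j}^{0}.
  \]
  The last term is smooth in $y$, is supported in $\{1\le|y|\le2\}$, and
  has size $C\gamma\exp(-a|\tau|)$. Composition with $Y_{j}^{-1}$ changes
  it by $O(\gamma^{3/2})$. Using \eqref{eq:transplant} and integrating in
  $\tau$, we obtain
  \begin{equation}
    \label{eq:steadyblock}
    \int\cL^{Y_{j}}(\Xi\tilde Z_{j})\dd\tau
    = h_{j}-\cL(\chi Z_{j}^{\rm int})
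    +O(\gamma M^{-a}\log M)+O_{M}(\gamma^{3/2}).
  \end{equation}

  On $\{1\le|y|\le2\}$ we have $\bar X = X_{j}+\chi(X_{j+1}-X_{j})$. The
  remark after \eqref{eq:output} gives $X_{j+1}-X_{j} = Z_{j}^{\rm
  int}+O(\gamma^{2})$ there. Thus $\cN(\bar X) = \cL(\chi Z_{j}^{\rm
  int})+O(\gamma^{2})$ on this annulus, which cancels the second term of
  \eqref{eq:steadyblock}. Since $\bar\ell$ is smooth, with derivatives of
  size $O(\gamma)$, the last bracket in \eqref{eq:expand} is
  $O_{M}(\gamma^{2})$. Altogether
  \[
    \cN^{Y}(X) = \sum_{j\ge j_{1}}h_{j}+\mathcal{E},\qquad
    |\mathcal{E}|_{\sigma;x,|x|}
    \le e_{j}\gamma\big(CM^{-a}\log^{2}M+C_{M}\gamma^{1/2}\big)
  \]
  for $|x|\sim2^{-j}$.

  \emph{The fixed point.} We map $(h_{j},Y_{j})$ to
  $(-\varphi(|y|)\mathcal{E},Y[\bu])$, with both entries taken in frame
  $j$. For $M$ large and then $\gamma$ small, this sends our set into
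  itself. Each component of the image depends on finitely many components
  of the argument, because only the frames near $j$, relative to frame
  $j$, are involved. The dependence is continuous, by
  Lemma~\ref{lem:solve} with a smaller exponent and by
  Lemma~\ref{lem:flow}. The Schauder--Tychonoff theorem gives a fixed
  point. There $\cN(X) = (1-\chi(2^{j_{1}}x))\mathcal{E}$, so $X^{*} = X$
  satisfies (d).
\end{proof}

\section{Finite-time blow-up}
\label{s:blowup}

We now replace the singular point of $X^{*}$ by a regular core of radius
$R(t)$, and restore the melt pressure and buoyancy. The constants of
Proposition~\ref{prop:steady} are regarded as fixed, and $M$ will denote
a new parameter. Section~\ref{s:linear} is used with $\sigma = s$. All
constants are independent of $\gamma$.

We work on the cell $\mathbb{T} = (\mathbb{R}/8\mathbb{Z})^{2}$, for
$-\gamma\le t\le0$. Let $|x|$ be the distance to the origin, and define
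\begin{equation}
  \label{eq:weights}
  R(t) = (\gamma^{2}|t|)^{2/\gamma},\qquad
  \varrho = (|x|^{2}+R^{2})^{1/2},\qquad
  \omega = \varrho^{\delta}+(R/\varrho)^{\delta},
\end{equation}
where $\delta\in(0,1)$ is fixed below. Let $\Lambda = e_{j}$ where
$2^{-j}\le\varrho<2^{1-j}$. Then $\omega\le C$ and
$C^{-1}\varrho^{-\gamma}\le\Lambda\le C\varrho^{-C\gamma}$. For sources
and triples that are continuous away from $(x,t) = (0,0)$ we set
\[
  \|h\|_{\omega} = \sup_{x,t}\frac{|h(t)|_{s;x,\varrho}}{\Lambda\omega},
  \qquad
  \|W\|_{\omega} = \sup_{x,t}\frac{|W(t)|_{s;x,\varrho,\Lambda}}{\omega}.
\]

To make $X^{*}$ periodic, we modify it for $|x|\ge1$, where it equals
$X_{0}$, by multiplying the stream function and the potential $\Phi$ by
$\chi(x)$. We modify $X_{j}$ for $j\le1$ in the same way. This adds a
term $-(0,\Sigma_{0})$ to $\cN(X^{*})$, where $\Sigma_{0}$ is a smooth
matrix field, independent of $\gamma$ and supported in
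$\{1\le|x|\le2\}$. The approximate solution is
\[
  \bar X = X^{*}+\sum_{j}\varphi(2^{j}R(t))\,\chi(2^{j}x)\,(X_{j}-X^{*}).
\]

\begin{lemma}
  \label{lem:background}
  For small $\gamma$ we have $\bar\bu(0,t) = 0$ when $t<0$,
  \begin{equation}
    \label{eq:close}
    |\bar X-X_{j}|_{s+1;x,\varrho,\Lambda}\le C\gamma
    \quad\text{where } 2^{-j}\le\varrho<2^{1-j},
  \end{equation}
  and $\|\cN(\bar X)+(0,\Sigma_{0})\|_{\omega}\le C\gamma$.
\end{lemma}
\begin{proof}
  For $|x|\le R/2$ the triple $\bar X$ is a convex combination of the
  $X_{j}$ with $2^{-j}\sim R$, and for $|x|\ge4R$ it equals $X^{*}$. The
  first two claims follow from Proposition~\ref{prop:steady}(b). The
  residual vanishes unless $|x|\le4R$ or $2^{-j_{1}}\le|x|\le1/2$, and
  $\omega\ge C^{-1}$ on every ball $B(x,\varrho/2)$ that meets these sets.
  There \eqref{eq:close} bounds the residual by $C\gamma\Lambda$, apart
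  from the term $\partial_{t}\bar\ell$. That term obeys the same bound
  because $|\dot R|/R = 2\gamma R^{-\gamma/2}\le C\Lambda$ for $|x|\le4R$.
\end{proof}

Let $\varsigma = L/(8N)$, where the integer $N$ is so large that
$\varsigma\le\gamma$. We multiply lengths and velocities on $\mathbb{T}$
by $\varsigma$ and extend periodically to $\Omega$. In the variables of
the cell, \eqref{eq:ell} is unchanged and \eqref{eq:magma_c} becomes
\begin{equation}
  \label{eq:darcy}
  \nabla\cdot(k\nabla p) = \nabla\cdot\mathbf{q},\qquad
  \mathbf{q} = \varsigma^{2}\bu+\varsigma(1-\bar\phi)k\be .
\end{equation}
Given $X = \bar X+W$, let $p$ solve \eqref{eq:darcy} with $p(0,t) = 0$,
let $\mathbf{z} = \nabla\Delta^{-1}(\phi-\bar\phi)$, and set
\[
  \Pi[W] = p\,\bI-\varsigma\,\be\otimes(\mathbf{z}-\mathbf{z}(0,t)).
\]
Then $\nabla\cdot\Pi = \nabla p-\varsigma(\phi-\bar\phi)\be$.
Consequently, a solution of
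\begin{equation}
  \label{eq:target}
  \cN(\bar X+W)+(0,\Sigma-\Pi[W]) = 0
\end{equation}
yields a solution of \eqref{eq:magma} with $\bff(x,t) =
\varsigma^{-1}(\nabla\cdot\Sigma)(x/\varsigma,t)$.

\begin{lemma}
  \label{lem:darcy}
  There is a $\delta_{0}>0$, independent of $\gamma$, with the following
  property. If $\delta\le\delta_{0}$ and $\gamma$ is small, then on the
  ball $\|W\|_{\omega}\le\gamma^{1/2}$ the map $W\mapsto(0,\Pi[W])$ is
  bounded by $C\varsigma$ and has Lipschitz constant at most $C\varsigma$
  for the norms $\|\cdot\|_{\omega}$.
\end{lemma}
\begin{proof}
  The porosity lies in a fixed compact subset of $(0,1)$. Meyers'
  theorem~\cite{Meyers} gives an exponent $q>2$, depending only on the
  upper and lower bounds for $k$, such that solutions of \eqref{eq:darcy}
  satisfy $\|\nabla p\|_{L^{q}}\le C\|\mathbf{q}\|_{L^{q}}$. Put
  $\delta_{0} = 1-2/q$. Since $\varrho\Lambda\le C$, we have
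  $|k|_{s;x,\varrho}\le C$ and $|\mathbf{q}|_{s;x,\varrho}\le C\varsigma$.
  Morrey's inequality gives $|p|\le C\varsigma|x|^{\delta_{0}}$, and the
  interior Schauder estimate at scale $\varrho$ then gives
  \[
    |p|_{s+1;x,\varrho}\le C\varsigma\varrho^{\delta_{0}}
    \le C\varsigma\Lambda\omega .
  \]
  The difference of two pressures solves \eqref{eq:darcy} with
  $\mathbf{q}$ replaced by $\mathbf{q}-\tilde{\mathbf{q}}+(\tilde
  k-k)\nabla\tilde p$. The same two steps bound it by
  $C\varsigma\varrho^{\delta_{0}}\|W-\tilde W\|_{\omega}$. The components
  of $\mathbf{z}$ solve $\Delta z_{i} = \partial_{i}\phi$, which is an
  equation of the same form.
\end{proof}

We fix $\delta = \min(\delta_{0},a/2)$, and construct an approximate
right inverse $h\mapsto W[h]$ of the linearised problem. The difficulty
is that the Taylor part of a response does not decay towards the origin.
The weight $\omega$ is smallest at $\varrho = R^{1/2}$. At smaller scales
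we remove the Taylor part on the inner side of the source, and at larger
scales on the outer side. In both cases the error falls where the weight
is larger.

Let $r_{0} = 2^{-j_{0}}$ be the largest power of two not exceeding
$1/(32M)$. For $i = (j,m)$ with $j\ge j_{0}$ and $m\in\mathbb{Z}$, set
\[
  \pi_{i} = \varphi(2^{j}\varrho)\,\vartheta(e_{j}t-m),
  \qquad \pi_{\infty} = 1-\chi(\varrho/r_{0}).
\]
These functions form a partition of unity. We discard those that vanish
identically, and for the others choose $t_{i}\in[-\gamma,0]$ with
$\pi_{i}(\cdot,t_{i})\not\equiv0$. Write $r = 2^{-j}$ and $R_{i} =
R(t_{i})$, so that $R_{i}\le2r$. \emph{Block} $i$ uses the frame of
$X_{j}$ at scale $r$ and time $t_{i}$, and the times $t\in[-\gamma,0]$
with $|\tau|\le2T_{M}$.

Given $Y_{i}\in\mathcal{Y}$ and a source $h$, let $Z =
\mathcal{S}((\pi_{i}h)\circ Y_{i})$, where $h$ is extended by zero
outside $[-\gamma,0]$. Define $W_{i} = Z_{i}\circ Y_{i}^{-1}$, where
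\begin{equation}
  \label{eq:types}
  Z_{i} = \begin{cases}
    \Xi Z, \ \ \Xi\text{ solid}, & \text{if } R_{i}\ge r/(8M),\\
    \Xi Z, \ \ \Xi\text{ annular}, & \text{if } r^{2}\le R_{i}<r/(8M),\\
    \Xi(Z-Z^{0}), \ \ \Xi\text{ annular}, & \text{if } R_{i}<r^{2}.
  \end{cases}
\end{equation}

The remaining part $(g,G) = \pi_{\infty}h$ vanishes for $|x|\le r_{0}/2$
when $\gamma$ is small. Fix a smooth function $\varphi_{0}$ of integral
one, supported in $\{1\le|x|\le2\}$. Solving a periodic Lam\'e system
gives periodic fields $\bv$ and $\Phi$, vanishing at the origin, with
\[
  \bbC(\ell_{0})\nabla\bv-\nabla\Phi\,J = G-\varphi_{0}\int_{\mathbb{T}}G .
\]
Set $(\bv_{\infty},\Phi_{\infty}) =
(\bv,\Phi)-\chi(x)(\nabla\bv(0,t)x,\nabla\Phi(0,t)x)$ and
\begin{equation}
  \label{eq:force}
  \Sigma[h] = G-\bbC(\ell_{0})\nabla\bv_{\infty}+\nabla\Phi_{\infty}J .
\end{equation}
Since $\bbC(\ell_{0})\nabla\bv = \nabla\Phi\,J$ at the origin,
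$\Sigma[h](t)$ lies in a fixed finite-dimensional space of smooth fields
supported in $\{1\le|x|\le2\}$.

Finally, let $r_{1}\in(0,r_{0})$, and let $Y_{\infty}$ be a family of
maps of $\mathbb{T}$ that satisfies \eqref{eq:Y} for $-\gamma\le t\le0$.
Define $\psi_{\infty}$ by
\[
  \psi_{\infty}(Y_{\infty}(x,t),t)
  = \int_{-\gamma}^{t}g_{\infty}(Y_{\infty}(x,t'),t')\dd t',\qquad
  g_{\infty} = g+(1-\chi(x/r_{1}))\nabla\cdot\bv_{\infty}.
\]
We put $W[h] = \sum_{i}W_{i}+(\psi_{\infty},\bv_{\infty},\Phi_{\infty})$.
In $\cN^{Y}$, the transport derivative of $\psi_{\infty}$ is replaced by
$g_{\infty}$. This replacement is exact when $Y_{\infty}$ equals
$Y_{\infty}[\bu]$, the flow of $(1-\chi(8x/r_{1}))\bu$ from time $-\gamma$,
because $\psi_{\infty}$ is supported in $\{|x|\ge r_{1}/2\}$.

\begin{lemma}
  \label{lem:inverse}
  There are $M$, $r_{1}$ and $K$ such that the following holds for small
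  $\gamma$ and every choice of the maps $Y_{i}$ and $Y_{\infty}$. We have
  $\|W[h]\|_{\omega}+\sup|\Sigma[h]|\le K\|h\|_{\omega}$, and
  \[
    \mathcal{E}(h) = \cN^{Y}(\bar X+W[h])-\cN(\bar X)+(0,\Sigma[h])-h
  \]
  has Lipschitz constant at most $1/4$ on the ball
  $\|h\|_{\omega}\le\gamma^{3/4}$.
\end{lemma}
\begin{proof}
  In estimating the terms that are linear in $h$ we take
  $\|h\|_{\omega} = 1$. The parameter $\gamma$ is chosen last.

  \emph{Weights on a block.} By Proposition~\ref{prop:steady}(c), block
  $i$ lasts for a time at most $CT_{M}r^{\gamma}$. Since $R^{\gamma/2} =
  \gamma^{2}|t|$, the quantity $\max(R,r^{2}/4)$ changes during this time
  by a factor
  \[
    (1+O(T_{M}\gamma^{2}))^{2/\gamma}\in[1/2,2].
  \]
  Thus $R/R_{i}\in[1/2,2]$ in the first two cases of \eqref{eq:types},
  and $R\le2r^{2}$ in the third.

  In the two annular cases it follows that $R\le r/(4M)$. The source
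  $(\pi_{i}h)\circ Y_{i}$ then vanishes for $|y|\le1/8$, and $\cL Z^{0} =
  0$. In all cases $\Xi = 1$ on the support of the source. On the support
  of $W_{i}$ we have $r/(CM)\le\varrho\le CMr$, and hence
  $\Lambda/e_{j}\in[1/2,2]$. In particular, at any time at most
  $C\log^{2}M$ of these supports meet a given ball $B(x,\varrho/2)$.

  Put $\omega_{i} = r^{\delta}+(R_{i}/r)^{\delta}$. Then $\omega\le
  C\omega_{i}$ on the support of $\pi_{i}$, so $Z$ satisfies
  \eqref{eq:decay} with $H = C\omega_{i}$. Throughout the block,
  \begin{equation}
    \label{eq:omega}
    \omega\ge\begin{cases}
      C^{-1}(r/\varrho)^{\delta}\omega_{i} & \text{in the first two cases},\\
      C^{-1}(\varrho/r)^{\delta}\omega_{i} & \text{in the third case}.
    \end{cases}
  \end{equation}
  These bounds give $\|\sum_{i}W_{i}\|_{\omega}\le C_{M}$.

  \emph{Cut-off errors.} The difference $\cL Z_{i}-(\pi_{i}h)\circ Y_{i}$
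  is a commutator of the form \eqref{eq:comm}. The following table lists,
  up to constants, its local norm divided by $\omega_{i}$, obtained from
  \eqref{eq:decay} and \eqref{eq:taylor}, and the lower bound for
  $\omega/\omega_{i}$ from \eqref{eq:omega}. The first row is absent for a
  solid cut-off.
  \[
    \begin{array}{c|cc|cc}
      & \multicolumn{2}{c|}{\text{first two cases}}
      & \multicolumn{2}{c}{\text{third case}}\\
      & \text{error} & \text{weight} & \text{error} & \text{weight}\\
      \hline
      |y|\sim1/M & 1 & M^{\delta} & M^{-a} & M^{-\delta}\\
      |y|\sim M & M^{-a} & M^{-\delta} & 1 & M^{\delta}\\
      |\tau|\ge T_{M} & M^{-2} & M^{-\delta} & M^{-2} & M^{-\delta}
    \end{array}
  \]
  Since $\delta\le a/2$, each ratio of error to weight is at most
  $M^{-\delta}$. Using \eqref{eq:transplant} and summing over blocks,
  \[
    \Big\|\sum_{i}(\cL^{Y_{i}}Z_{i}-\pi_{i}h)\Big\|_{\omega}
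    \le CM^{-\delta}\log^{2}M+C_{M}\gamma^{1/2}.
  \]
  We fix $M$ so that the first term is at most $1/12$.

  \emph{The outer part.} We have $\|\pi_{\infty}h\|_{C^{s}}\le C_{M}$. The
  fields $\bv_{\infty}$ and $\Phi_{\infty}$ are bounded in $C^{s+1}$, are
  smooth for $|x|<r_{0}/2$ by interior regularity, and vanish at the
  origin together with their gradients. Hence
  \begin{equation}
    \label{eq:outer}
    \varrho^{-1}|(\bv_{\infty},\Phi_{\infty})|_{s+1;x,\varrho}
    \le C_{M}\varrho,
  \end{equation}
  and $|\Sigma[h]|\le C_{M}$. The time interval has length $\gamma$, so
  $\|\psi_{\infty}\|_{C^{s}}\le C_{M,r_{1}}\gamma$. This completes the
  bound on $W[h]$.

  By \eqref{eq:force}, the outer part adds to the sum in
  \eqref{eq:expand} the term
  \[
    \big(g_{\infty}-\nabla\cdot\bv_{\infty},\
    \bbC(\ell_{0})\nabla\bv_{\infty}-\nabla\Phi_{\infty}J\big)
    = \pi_{\infty}h-\big(\chi(x/r_{1})\nabla\cdot\bv_{\infty},\ \Sigma[h]\big),
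  \]
  provided that $\bbC(\ell_{0})\nabla\bv_{\infty}$ is subtracted from
  $\mathcal{Q}$. By \eqref{eq:outer}, the term
  $\chi(x/r_{1})\nabla\cdot\bv_{\infty}$ has norm at most
  $C_{M}r_{1}^{1-\delta}$. We fix $r_{1}$ so that this is at most $1/12$.

  \emph{The remaining terms.} These are
  $(\bu-\bar\bu)\cdot\nabla\bar\ell$, the sum over $i$ of
  \[
    (\bbC(\bar\ell)-\bbC(\ell_{j}))\nabla\bv_{i}
    +\psi_{i}\big(\bbC'(\bar\ell)\nabla\bar\bu-\bbC'(\ell_{j})A_{j}\big),
  \]
  the outer term $(\bbC(\bar\ell)-\bbC(\ell_{0}))\nabla\bv_{\infty}
  +\psi_{\infty}\bbC'(\bar\ell)\nabla\bar\bu$, and the second-order Taylor
  remainder of $\bbC(\ell)\nabla\bu$ about $\bar X$.

  The first two have norm $O(\gamma)$ by \eqref{eq:close}; the additional
  derivative in \eqref{eq:close} is needed for $\nabla\bar\ell$. So does
  the third, by \eqref{eq:outer}, the bound on $\psi_{\infty}$ and the
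  estimate $|\bar\ell-\ell_{0}|_{s;x,\varrho}\le C\gamma(1+|\log\varrho|)$.
  The Taylor remainder has Lipschitz constant $O(\gamma^{3/4})$ on the
  ball, since $\bbC$ is smooth, $C^{s}$ is an algebra and $\omega$ is
  bounded. Taking $\gamma$ small completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}
  \label{thm:main}
  Let $d = 2$ or $3$ and $L>0$. Let $\eta$, $\zeta$ and $k$ be smooth,
  positive functions of porosity that satisfy \eqref{eq:hyp} at
  $\phi_{*}$, and let
  \[
    0<s<\tfrac12c(\phi_{*})-1,\qquad \varepsilon>0 .
  \]
  Then there are a time $T\in(0,\infty)$, a force $\bff$, a set
  $\mathcal{B}\ni0$ and a $C^{s}$ solution of \eqref{eq:magma} on
  $\Omega\times[0,T)$ with the following properties. The set $\mathcal{B}$
  consists of finitely many points if $d = 2$, and of finitely many
  parallel lines if $d = 3$.
  \begin{enumerate}
  \item[(i)] The force is continuous on $[0,T]$ with values in a
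    finite-dimensional space of smooth fields that vanish near
    $\mathcal{B}$, and
    $\|\bff(t)-\bff(0)\|_{L^{\infty}}\le\varepsilon\|\bff(0)\|_{L^{\infty}}$.
  \item[(ii)] We have $|\phi-\phi_{*}|\le\varepsilon$, and $\bu$ and $p$
    are bounded. Outside any neighbourhood of $\mathcal{B}$, the solution
    is bounded in $C^{s}\times C^{s+1}\times C^{s+1}$, uniformly in
    $t\in[0,T)$.
  \item[(iii)] The strain rate satisfies
    $|\beps(\bu)(0,t)|\ge(T-t)^{-2}$ for $0\le t<T$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We carry out the construction with a slightly larger, non-integer value
  of $s$. Continuity in time in the original norms then follows by
  interpolation.

  Let $Y$ denote the family of all the maps $Y_{i}$ and $Y_{\infty}$. For
  fixed $Y$, equation \eqref{eq:target}, with $\cN^{Y}$ in place of $\cN$,
  $W = W[h]$ and $\Sigma = \Sigma_{0}+\Sigma[h]$, is equivalent to
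  \[
    h = -\cN(\bar X)-(0,\Sigma_{0})-\mathcal{E}(h)+(0,\Pi[W[h]]).
  \]
  By Lemmas~\ref{lem:background}--\ref{lem:inverse}, for small $\gamma$
  the right-hand side has Lipschitz constant at most $1/2$ on the ball
  $\|h\|_{\omega}\le\gamma^{3/4}$, and has norm at most $C\gamma$ at $h =
  0$. There is therefore a unique solution $h$ in this ball, and
  \begin{equation}
    \label{eq:small}
    \|h\|_{\omega}+\|W[h]\|_{\omega}+\sup|\Sigma[h]|\le C\gamma
  \end{equation}
  uniformly in $Y$.

  Each Picard iterate depends continuously on $Y$, for locally uniform
  convergence away from $(x,t) = (0,0)$. Indeed, the sums over blocks are
  locally finite, $\mathcal{S}$ and the Lam\'e solution operator are
  bounded in lower H\"older norms, and the dependence of $\Pi$ is
  controlled by Meyers' estimate and dominated convergence. The iterates
  converge uniformly in $Y$, so the velocity $\bu$ of $\bar X+W[h]$ also
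  depends continuously on $Y$.

  By \eqref{eq:close}, \eqref{eq:small} and
  Proposition~\ref{prop:steady}(b), this velocity satisfies the hypothesis
  of Lemma~\ref{lem:flow} in the frame of every block, with a constant
  independent of $\gamma$. For solid blocks we use that $\varrho\ge
  r/(16M)$ and that every contribution to $\bu$ vanishes at the origin.
  Moreover $\|Y_{\infty}[\bu]-\mathrm{id}\|_{C^{s+1}}\le C\gamma$ and
  $|\partial_{t}Y_{\infty}[\bu]|\le C$. Hence, for small $\gamma$, the map
  that sends $Y$ to the family of maps generated by $\bu$ is a continuous
  self-map of a product of compact convex sets. By the
  Schauder--Tychonoff theorem it has a fixed point. There $\cN^{Y} = \cN$,
  and \eqref{eq:target} holds.

  For $t<0$ we have $\varrho\ge R(t)>0$. The estimates \eqref{eq:close}
  and \eqref{eq:small}, with the bound on $p$ in the proof of
  Lemma~\ref{lem:darcy}, then show that $(\phi,\bu,p)$ is bounded in
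  $C^{s}\times C^{s+1}\times C^{s+1}$ on compact subintervals of
  $[-\gamma,0)$. Since $\varrho\ge|x|$, the same estimates give (ii). At
  the origin $|\nabla\bu-A_{j}|\le C\gamma e_{j}$, where $2^{-j}\le
  R(t)<2^{1-j}$, and the symmetric part of $A_{j}$ has norm $\sqrt2e_{j}$.
  For small $\gamma$, therefore,
  \[
    |\beps(\bu)(0,t)|\ge e_{j}\ge C^{-1}R(t)^{-\gamma}
    = C^{-1}\gamma^{-4}t^{-2}\ge t^{-2}.
  \]

  The field $\Sigma[h]$ is continuous on the closed interval
  $[-\gamma,0]$, takes values in a fixed finite-dimensional space, and is
  $O(\gamma)$. The field $\nabla\cdot\Sigma_{0}$ is independent of
  $\gamma$. It is not zero, because it is $-\eta(\ell_{0})$ times the
  Laplacian of a non-constant periodic velocity. This gives (i).

  It remains to set $T = \gamma$, shift time, rescale by $\varsigma$ and
  extend periodically to $\Omega$. These operations do not change the
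  strain rate, and $\mathcal{B}$ is the set of periodic images of the
  origin. For $d = 3$ we take the solution to be independent of the second
  horizontal coordinate, with no velocity in that direction.
\end{proof}

Since $\bbC$ is uniformly positive definite on symmetric matrices,
(iii) means that the stress is unbounded, and the solution has no
continuation to time $T$ as a $C^{\sigma}$ solution for any $\sigma>0$.
When $s>1$, Proposition~\ref{prop:unique} shows that it is the only
$C^{s}$ solution with its data. Restricted to a small ball about the
origin, it is a solution with no body force other than gravity, whose
boundary values remain regular while the stress blows up in the
interior.

The regularity of the data is governed by $c$. If $\eta$ is proportional
to $\exp(-\lambda\phi)$, then
\[
  c = \frac{2\lambda(1-\phi)}{\zeta/\eta+4/3}.
\]
The values $\lambda = 27$ and $\zeta/\eta = 5/3$ are standard in models
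of deformation experiments~\cite{KRH,TakeiHoltzman}. At $\phi_{*} = 0.05$
they give $c = 17.1$, so Theorem~\ref{thm:main} applies for every
$s<7.55$. For the stiffer law $\zeta = \eta/\phi$ and the same $\lambda$,
it applies for $s\le0.2$ at $\phi_{*} = 0.05$ and for $s\le2.4$ at
$\phi_{*} = 0.2$. The permeability law plays no role.

\section{Conclusions}
\label{s:conclusions}

We have shown that, under the conditions \eqref{eq:hyp}, the forced
McKenzie equations can develop infinite stress in finite time from data
of finite regularity. For the usual laboratory rheology the data can be
seven times continuously differentiable. The porosity stays almost
uniform, so bounding it away from $0$ and $1$ does not prevent the
singularity. By Proposition~\ref{prop:constant}, the dependence of the
shear viscosity on porosity is essential.

Along these solutions the viscosities and the permeability are almost
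constant. The finite element matrices therefore remain spectrally
equivalent, uniformly in time and mesh size, to the constant-coefficient
blocks analysed in~\cite{RWKW}, and the loss of regularity does not show
in their conditioning. A bound on the pointwise stress for all data and
forces of the class considered here can hold only for a modified model.

The initial porosities that we construct have fine structure and a large
$C^{s}$ norm, and we make no claim that the singularity is stable. It
remains open whether it can occur from $C^{\infty}$ data, with a steady
force or gravity alone, or when $0<c\le2$.

\begin{thebibliography}{99}

\bibitem{ABC} L.~Alp\"oge, T.~Buckmaster, and M.~P. Coiculescu,
  \emph{Extending the C\'ordoba--Mart\'inez-Zoroa IPM blow-up to
  uniformly space-time smooth forcing}, arXiv:2609.16470, 2026.

\bibitem{ASWY} D.~M. Ambrose, G.~Simpson, J.~D. Wright, and D.~G. Yang,
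  \emph{Existence theory for magma equations in dimension two and
  higher}, Nonlinearity, 31 (2018); arXiv:1706.04569.

\bibitem{Arbogast} T.~Arbogast, M.~A. Hesse, and A.~L. Taicher,
  \emph{Mixed methods for two-phase Darcy--Stokes mixtures of partially
  melted materials with regions of zero porosity}, SIAM J. Sci. Comput.,
  39 (2017).

\bibitem{BBK} M.~Bachmayr, S.~Boisser\'ee, and L.~M. Kreusser,
  \emph{Analysis of nonlinear poroviscoelastic flows with discontinuous
  porosities}, arXiv:2302.12166, 2023.

\bibitem{BercoviciRudge} D.~Bercovici and J.~F. Rudge, \emph{A mechanism
  for mode selection in melt band instabilities}, Earth Planet. Sci.
  Lett., 433 (2016).

\bibitem{CLZ} G.-Q.~G. Chen, L.~Liu, and S.~Zhu, \emph{Development of
  implosions of solutions to the three-dimensional degenerate
  compressible Navier--Stokes equations}, arXiv:2603.10141, 2026.

\bibitem{CMZ} D.~C\'ordoba and L.~Mart\'inez-Zoroa, \emph{Finite time
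  singularities of smooth solutions for the 2D incompressible porous
  media (IPM) equation with a smooth source}, arXiv:2410.22920, 2024.

\bibitem{Dai} M.~Dai, \emph{Finite-time blowup for 2D unforced IPM},
  arXiv:2610.06712, 2026.

\bibitem{Dannberg} J.~Dannberg, R.~Gassm\"oller, R.~Grove, and
  T.~Heister, \emph{A new formulation for coupled magma/mantle dynamics},
  Geophys. J. Int., 219 (2019); arXiv:1810.10105.

\bibitem{Elgindi} T.~M. Elgindi, \emph{Finite-time singularity formation
  for $C^{1,\alpha}$ solutions to the incompressible Euler equations on
  $\mathbb{R}^{3}$}, Ann. of Math., 194 (2021).

\bibitem{GM} M.~Giaquinta and L.~Martinazzi, \emph{An Introduction to the
  Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal
  Graphs}, 2nd ed., Edizioni della Normale, 2012.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial
  Differential Equations of Second Order}, Springer, 2001.

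\bibitem{Holtzman} B.~K. Holtzman, N.~J. Groebner, M.~E. Zimmerman,
  S.~B. Ginsberg, and D.~L. Kohlstedt, \emph{Stress-driven melt
  segregation in partially molten rocks}, Geochem. Geophys. Geosyst., 4
  (2003).

\bibitem{KRH} R.~F. Katz, J.~F. Rudge, and L.~N. Hansen, \emph{Granular
  dilatancy and non-local fluidity of partially molten rock},
  arXiv:2309.09688, 2023.

\bibitem{Kelemen} P.~B. Kelemen, G.~Hirth, N.~Shimizu, M.~Spiegelman, and
  H.~J.~B. Dick, \emph{A review of melt migration processes in the
  adiabatically upwelling mantle beneath oceanic spreading ridges},
  Philos. Trans. Roy. Soc. London Ser. A, 355 (1997).

\bibitem{Lions} P.-L. Lions, \emph{Mathematical Topics in Fluid
  Mechanics, Vol.~2: Compressible Models}, Oxford University Press, 1998.

\bibitem{McKenzie} D.~McKenzie, \emph{The generation and compaction of
  partially molten rock}, J. Petrol., 25 (1984).

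\bibitem{Meyers} N.~G. Meyers, \emph{An $L^{p}$-estimate for the gradient
  of solutions of second order elliptic divergence equations}, Ann.
  Scuola Norm. Sup. Pisa (3), 17 (1963).

\bibitem{RWKW} S.~Rhebergen, G.~N. Wells, R.~F. Katz, and A.~J. Wathen,
  \emph{Analysis of block-preconditioners for models of coupled
  magma/mantle dynamics}, SIAM J. Sci. Comput., 36 (2014);
  arXiv:1311.6372.

\bibitem{RWWK} S.~Rhebergen, G.~N. Wells, A.~J. Wathen, and R.~F. Katz,
  \emph{Three-field block-preconditioners for models of coupled
  magma/mantle dynamics}, SIAM J. Sci. Comput., 37 (2015);
  arXiv:1411.5235.

\bibitem{SSW} G.~Simpson, M.~Spiegelman, and M.~I. Weinstein,
  \emph{Degenerate dispersive equations arising in the study of magma
  dynamics}, Nonlinearity, 20 (2007); arXiv:nlin/0607040.

\bibitem{Spiegelman} M.~Spiegelman, \emph{Linear analysis of melt band
  formation by simple shear}, Geochem. Geophys. Geosyst., 4 (2003).

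\bibitem{Stevenson} D.~J. Stevenson, \emph{Spontaneous small-scale melt
  segregation in partial melts undergoing deformation}, Geophys. Res.
  Lett., 16 (1989).

\bibitem{TakeiHoltzman} Y.~Takei and B.~K. Holtzman, \emph{Viscous
  constitutive relations of solid-liquid composites in terms of grain
  boundary contiguity: 1. Grain boundary diffusion control model}, J.
  Geophys. Res., 114 (2009).

\bibitem{Zheng} F.~Zheng, \emph{Finite-time blowup of the IPM equation
  from smooth initial data without forcing}, arXiv:2610.06544, 2026.

\end{thebibliography}
\end{document}
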